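\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\poly}{\mathrm{poly}}

\title{\textbf{Reinforcement Learning without Feature Normalization:\\ Linear Transitions Suffice, Bellman Completeness Does Not}}
\author{Claude}
\date{Autonomous unpublished manuscript}

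\begin{document}
\maketitle

\begin{abstract}
Guarantees for reinforcement learning (RL) with linear function approximation are quoted in terms of the feature dimension $d$, but they are proved for features written in well-conditioned coordinates. Finding such coordinates takes a search over the state space, which function approximation is meant to avoid. We ask whether dimension alone suffices for efficient learning. The answer separates the two standard linear models.

For linear MDPs it does. We give an algorithm with $\tilde\cO(\sqrt{d^6H^4T})$ regret and $\poly(d,T)$ arithmetic operations, where $H$ is the horizon and $T$ is the number of steps. It needs only an argmax oracle at visited states, and its bounds do not depend on any norm, condition number or bit length, even logarithmically. Under linear Bellman completeness, dimension alone does not suffice. Every algorithm needs $2^{\Omega(d)}$ queries on instances with $H=\Theta(d)$, even with a simulator, and the problem is NP-hard when the feature map is given as a circuit. The hard instances have exponentially many actions, but their greedy actions are found by sorting.
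\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a large environment sees only a tiny fraction of the states and must generalize to the rest. The basic tool for doing so is a feature map $\phi(x,a)\in\R^d$. Jin, Yang, Wang and Jordan \cite{jin} proved that when rewards and transitions are linear in $\phi$, the algorithm LSVI-UCB runs in polynomial time and has $\tilde\cO(\sqrt{d^3H^3T})$ regret. They closed by asking whether linear transitions are needed for efficiency. The leading candidate to replace them is \emph{linear Bellman completeness}, which asks only that value iteration map linear functions to linear functions \cite{zanette}. Recent work \cite{gm,wu,mro,lbc} has moved toward the conclusion that this weaker model is just as tractable.

The guarantees for stochastic transitions carry a second hypothesis: the features and the weights must both have small norm. In \cite{jin} this is described as no loss of generality, and for a bounded feature set suitable coordinates do exist, by John's theorem. Those coordinates, however, depend on the features of \emph{all} states. An algorithm whose runtime is independent of the number of states cannot simply compute them. Nor can it just sample the relevant states first, because reaching them is the exploration problem itself. This leads to the following question:
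\begin{center}
\textbf{Is small feature dimension, by itself, enough for efficient RL?}
\end{center}

We show that it is enough for linear MDPs. Our algorithm builds coordinates from the features it has observed, and rebuilds them whenever a new state does not fit. The usual volume argument cannot bound the number of rebuilds, since volumes may grow without limit. We prove that linear transitions force this number to be $\tilde\cO(d^2H)$, however the agent acts. This gives $\sqrt T$ regret with no dependence on the conditioning of the features. It also transfers PAC guarantees from normalized to arbitrary linear MDPs, at an additive cost of order $1/\epsilon$.

We then show that dimension is not enough under linear Bellman completeness. There are exactly Bellman complete MDPs on which every algorithm needs exponentially many queries, although it has more access than our positive result uses. These MDPs are NP-hard to solve even when the feature map is fully known. To our knowledge, this is the first exponential separation between learning in the two models. The question of \cite{jin} thus has a negative answer for this model, unless good coordinates are supplied or the problem is otherwise restricted.

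\subsection{Related Work}

\paragraph{Linear MDPs:} With normalized features, He et al.\ \cite{he} attain $\tilde\cO(d\sqrt{H^3K}+\poly(d,H))$ regret over $K$ episodes, matching the lower bound of \cite{zhou} for large $K$. Wagenmaker et al.\ \cite{force} give first-order bounds. By shrinking the ridge parameter, such analyses can make the dependence on norm bounds logarithmic, but that logarithm is not bounded in terms of $d$, $H$ and $K$. Analogous dependencies have been studied for halfspace learning \cite{dkt} and online regression \cite{gaillard}.

\paragraph{Linear Bellman completeness:} Zanette et al.\ \cite{zanette} obtain polynomial sample complexity by a global optimization over a given set of bounded linear functions. Golowich and Moitra \cite{gm} give a polynomial-time algorithm for a constant number of actions, and the recent preprint \cite{lbc} treats general finite action sets. Both assume a bound on the condition number $\kappa$ of Section~\ref{sec:models}. For deterministic transitions, efficient algorithms that avoid a bound on the weights are known \cite{wu,mro}. Our lower bound shows that they cannot be extended to stochastic transitions with large action sets. It also shows that a dependence on $\kappa$ cannot in general be improved to $\poly(\log\kappa)$. Earlier exponential lower bounds \cite{was,wwk} and NP-hardness \cite{kllm} concern the much weaker assumption that the optimal value functions are linear. We borrow from \cite{was,wwk} the idea of a signal that decays geometrically under uninformed play.

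\paragraph{Tools:} We use barycentric spanners \cite{ak}, volumetric spanners \cite{hk,bmv}, anchor pairs \cite{yw}, the optimistic absorbing state of R-max \cite{rmax}, and the polyhedral confidence sets of \cite{dhk}. Our bound on rebuilds combines sample compression \cite{fw} with an $\ell_1$ form of the eluder argument \cite{rvr,liu}. Controlling adaptive data through a dominating measure is familiar from smoothed analysis \cite{hrs} and coverability \cite{xie}.

\section{Preliminaries}

An episodic MDP has disjoint measurable state spaces $\cS_1,\dots,\cS_H$, a finite set $\cA$ of $A$ actions, kernels $\P_h(\cdot|x,a)$ on $\cS_{h+1}$ for $h<H$, and deterministic rewards $r_h(x,a)\in[0,1]$. Every episode starts at the same state $x_1$. A random initial state with a fixed law is covered by prepending one step.

We write $V_h^\pi$ and $V_h^\star$ for the value function of a policy $\pi$ and the optimal value function, and $\P_hV(x,a)=\E_{x'\sim\P_h(\cdot|x,a)}V(x')$. An agent that plays $\pi_1,\dots,\pi_K$ takes $T=KH$ steps and incurs
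\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(x_1)-V_1^{\pi_k}(x_1)\big].
\]

\subsection{Linear models without normalization}\label{sec:models}

Let $\phi(x,a)\in\R^d$ be a measurable feature map. Neither of the following assumptions restricts any norm.

\begin{assumption}[Linear MDP]\label{as:lin}
For each $h$ there are a vector $\theta_h\in\R^d$ and, if $h<H$, a vector $\mu_h$ of $d$ finite signed measures, such that $r_h(x,a)=\la\phi(x,a),\theta_h\ra$ and $\P_h(\cdot|x,a)=\la\phi(x,a),\mu_h(\cdot)\ra$ on $\cS_h\times\cA$.
\end{assumption}

\begin{assumption}[Linear Bellman completeness]\label{as:bc}
Each $r_h$ is linear in $\phi$. For each $h<H$ and \emph{every} $w\in\R^d$, the function $V_w=\max_a\la\phi(\cdot,a),w\ra$ has a backup $\P_hV_w$ that is linear in $\phi$ on $\cS_h\times\cA$.
\end{assumption}

Assumption~\ref{as:lin} implies Assumption~\ref{as:bc}. Call a linear MDP \emph{$L$-normalized} if $\|\phi\|\le1$, and both $\theta_h$ and the vector of total variations of $\mu_h$ have Euclidean norm at most $L\sqrt d$. The case $L=1$, which we call \emph{normalized}, is the strongest form of the hypothesis in \cite{jin}.

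The \emph{condition number} is $\kappa=B\sup\|\phi\|$, where $B$ is the least number such that every linear function bounded by $1$ on some $\cS_h\times\cA$ has a weight vector of norm at most $B$.

\begin{example}[Unknown coordinates]
Take a normalized linear MDP, append arbitrary and possibly unbounded features, and apply an unknown invertible linear map. Assumption~\ref{as:lin} still holds, while $\kappa$ can be arbitrarily large or infinite.
\end{example}

An agent has \emph{local access} if, at any state $x$ it has already visited, it can evaluate $\phi(x,a)$ and call a deterministic, measurable \emph{argmax oracle}. Given $w$, the oracle returns an action maximizing $\la\phi(x,a),w\ra$. For small $A$ the oracle is just enumeration. We count feature evaluations, oracle calls and exact arithmetic operations, including comparisons and square roots.

\section{Main Results}

We first describe the algorithm. It uses three objects.

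The \emph{signature} of a state $x$ is a list of $m$ actions, depending only on $x$, such that each $\phi(x,a)$ is a combination of their features with coefficients of $\ell_1$-norm at most $L$. The argmax oracle yields a signature with $(m,L)=(d,2d)$ (Lemma~\ref{lem:spanner}). Listing all actions gives $(m,L)=(A,1)$.

A \emph{frame} at step $h$ is a list of pairs $z_1,\dots,z_{3d}\in\cS_h\times\cA$. It defines an ellipsoid and a set of states,
\[
\cE_h=\Big\{\sum_jc_j\phi(z_j):\|c\|\le1\Big\},\qquad
C_h=\{x\in\cS_h:\phi(x,a)\in\cE_h\text{ for all }a\text{ in the signature of }x\}.
\]
An episode \emph{escapes} if $x_h\notin C_h$ for some $h$.

Given frames, the \emph{surrogate MDP} follows the true MDP until the first state outside $C_h$. That state and all later ones are replaced by a state $\dagger$ with reward $1$. The surrogate has features of dimension $D=3d+1$:
\[
\psi(x,a)=\big(c(x,a)/L,\,0\big)\quad(x\in C_h),\qquad \psi(\dagger,a)=(0,1).
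\]
Here $c(x,a)$ is the minimum-norm solution of $\sum_jc_j\phi(z_j)=\phi(x,a)$. A surrogate policy is executed in the true MDP by taking a fixed default action outside $C_h$.

\begin{algorithm}[h]
\caption{LSVI-UCB with Learned Frames}\label{alg}
\begin{algorithmic}[1]
\State Play one episode with arbitrary actions.
\While{episodes remain}
\For{$h=1,\dots,H$}
\State Let $\mathcal U_h$ consist of the pairs $(x,a)$ with $x$ visited at step $h$ and $a$ in its signature.
\State Choose a frame from $\mathcal U_h$ with $\phi(\mathcal U_h)\subset\cE_h$ (Lemma~\ref{lem:spanner}).
\EndFor
\State Start a fresh copy of the base learner on the surrogate MDP.
\State Run it through the end of the first episode that escapes.
\EndWhile
\end{algorithmic}
\end{algorithm}

The default base learner is LSVI-UCB with a bonus that the argmax oracle can maximize (Lemma~\ref{lem:base}).

\begin{theorem}\label{thm:regret}
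Let Assumption~\ref{as:lin} hold, let $p\in(0,1)$, and put $\iota=\log(2dT/p)$. With local access, Algorithm~\ref{alg} uses $\poly(d,T)$ operations, and with probability at least $1-p$,
\[
\mathrm{Regret}(K)=\cO\big(\sqrt{d^6H^4T\iota^5}\big).
\]
With $\poly(d,A,T)$ operations, the bound improves to $\cO(\sqrt{d^5H^4T\iota^5})$. The hidden constants are absolute.
\end{theorem}

The restarts cost a factor of $\tilde\cO(d\sqrt H)$ in regret. For PAC learning, their cost can be moved into a lower-order term.

\begin{theorem}\label{thm:pac}
Let Assumption~\ref{as:lin} hold and let $\eta,p\in(0,1/2)$. There is an algorithm with local access that uses
\[
\poly\big(d,H,\log(A/(\eta p))\big)\,/\,\eta
\]
episodes and $\poly(d,H,A,1/\eta,\log(1/p))$ operations, and returns frames with the following properties. The surrogate is a normalized linear MDP of dimension $3d+1$. With probability at least $1-p$, \emph{every} policy escapes with probability at most $\eta$.
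\end{theorem}

Take $\eta=\epsilon/(2H)$. By Lemma~\ref{lem:surrogate}, an $\epsilon/2$-optimal surrogate policy is then $\epsilon$-optimal in the true MDP, so any PAC algorithm for normalized linear MDPs can be run unchanged. For instance, with known rewards as in \cite{he}, the uniform mixture of that algorithm's policies is $\epsilon$-optimal after
\[
\tilde\cO\big(d^2H^3/\epsilon^2+\poly(d,H,\log A)/\epsilon\big)
\]
episodes in total. The leading term is the same as with normalized features.

\subsection{Results under Bellman completeness}

The lower bound grants more than local access. A \emph{query} names any pair $(x,a)$, visited or not, and returns its feature vector, its reward and a sample of the next state. The argmax oracle is free. The cost of an algorithm includes one execution of the policy that it outputs.

\begin{theorem}\label{thm:lower}
\emph{(i)} For every $H\ge4$ there is a family of MDPs satisfying Assumption~\ref{as:bc}, with $d=50H+1$ and $\kappa=\cO(H4^H)$, such that any algorithm that outputs a $1/8$-optimal policy with probability $2/3$ on each member needs at least $2^H/100$ queries.

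\emph{(ii)} Suppose the algorithm is also given a Boolean circuit computing $\phi$. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot achieve this guarantee under Assumption~\ref{as:bc} in time polynomial in $d$, $H$ and the circuit size.

In both parts, the argmax oracle is implemented by sorting $d-1$ numbers.
\end{theorem}

Thus conditioning is irrelevant for linear MDPs, whereas under Bellman completeness it can force $\kappa^{1/2-o(1)}$ queries. This is consistent with the sample complexity bound of \cite{zanette}, whose algorithm receives the set of bounded linear functions as input. In our instances that set reveals the solution.

\section{Mechanisms}

We outline the three ideas behind the theorems. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\paragraph{Step 1: Observed features give exact coordinates.} In a linear MDP, $\phi(x,a)=\sum_jc_j\phi(z_j)$ implies $\P_h(\cdot|x,a)=\sum_jc_j\P_h(\cdot|z_j)$. In the coordinates $c$, the unknown measures are therefore probability measures. Merging all ill-fitting next states into $\dagger$ preserves this identity, however large their features are.

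\paragraph{Step 2: Escapes are rare.} A frame is determined by $3d$ past states, yet it fits all past states. A compression argument shows that the past next-state distributions give total mass $\tilde\cO(d)$ to the complement of $C_h$. These distributions lie in a $d$-dimensional space of measures, and there they are automatically bounded. We can thus run the volume argument on the distributions instead of the features. It costs another factor of $\tilde\cO(d)$.

\paragraph{Step 3: Unseen states can supply Bellman completeness.} Assumption~\ref{as:bc} constrains expectations of functions that may be enormous, so it is not preserved when rare states are merged. To exploit this, we hide a sign vector $u$. The feature set of a state has a support function $sF_0+\tau F_1+\gamma F_2$, where $\tau$ records progress toward the reward. The function $F_1$ vanishes in almost all directions, so an uninformed agent cannot see $\tau$. It is not convex, and large $\tau$ requires the correction $F_2$. This correction depends nonlinearly on $\tau$ and would destroy completeness. But $F_2$ is constant along $u$, so it has no effect on rewards or transitions. We put a huge multiple of it on states of probability $2^{-H}$, chosen to make the mean of $\gamma$ constant. Completeness is then exact, although the agent never sees the states responsible for it.

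\section{Conclusion}

Dimension alone controls efficient learning in linear MDPs, and it does not do so under linear Bellman completeness. We end with three remarks on the scope of these results.

\paragraph{On the initial state.} In \cite{jin}, an adversary chooses the initial states. Without normalization, that protocol is impossible, by a variant of the classical argument for learning thresholds online \cite{littlestone}.

\begin{proposition}\label{prop:adv}
For every $K$ and every algorithm with local access, there are a linear MDP with $d=3$ and $H=A=2$, and a fixed sequence of initial states, on which the expected regret is at least $K/9$.
\end{proposition}

\paragraph{On the regret exponents.} We do not claim that the powers of $d$ and $H$ in Theorem~\ref{thm:regret} are optimal. We recover the leading term of the normalized theory only for PAC learning.

\paragraph{On the number of actions.} Theorem~\ref{thm:lower} uses $2^{\Theta(d\log d)}$ actions. It does not rule out a normalization-free algorithm under Assumption~\ref{as:bc} with runtime polynomial in $A$. We leave that case open.

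\appendix

\section{Properties of Unnormalized Linear MDPs}

We first relate the surrogate to the true MDP. A tilde marks surrogate quantities, and all values are taken at $x_1$.

\begin{lemma}\label{lem:surrogate}
Under Assumption~\ref{as:lin}, the surrogate is an $L$-normalized linear MDP of dimension $D$, and local access to $\phi$ gives local access to $\psi$. If $\pi$ escapes with probability $q(\pi)$, then
\[
V_1^\star-V_1^\pi\le\tilde V_1^\star-\tilde V_1^\pi+Hq(\pi).
\]
\end{lemma}

\begin{proof}
The set $\cE_h$ is convex and symmetric. For $x\in C_h$, the signature property therefore gives $\phi(x,a)\in L\cE_h$ for all $a$, so $\|\psi\|\le1$. Since $c(x,a)$ is a known linear function of $\phi(x,a)$, the argmax oracle carries over.

Let $\tilde\P_h(\cdot|z)$ be the image of $\P_h(\cdot|z)$ under the map sending $\cS_{h+1}\setminus C_{h+1}$ to $\dagger$. By linearity, $\tilde\P_h(\cdot|x,a)=\sum_jc_j(x,a)\tilde\P_h(\cdot|z_j)$, and likewise for rewards. The surrogate is thus linear in $\psi$, with
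\[
\tilde\mu_h=\big((L\tilde\P_h(\cdot|z_j))_{j\le3d},\ \delta_\dagger\big),\qquad
\tilde\theta_h=\big((Lr_h(z_j))_{j\le3d},\ 1\big).
\]
Every coordinate has total variation, or absolute value, at most $L$.

Finally, couple the two MDPs until the escape. After it, the surrogate earns the largest possible reward. Hence $0\le\tilde V_1^\pi-V_1^\pi\le Hq(\pi)$ for every $\pi$, and in particular $\tilde V_1^\star\ge V_1^\star$.
\end{proof}

Next we show that the initial states cannot be arbitrary.

\begin{proof}[Proof of Proposition~\ref{prop:adv}]
Draw independent uniform signs $\xi_1,\dots,\xi_K$. Put $t=\sum_j\xi_j3^{-j}$, $t_k=\sum_{j<k}\xi_j3^{-j}$ and $y_k=3^k(t-t_k)$, so that $|y_k-\xi_k|\le1/2$. Episode $k$ starts at a new state with actions $a=\pm1$ and features $(1,\,a3^k,\,-a3^kt_k)$. It earns no reward there, and moves to a winning state with probability
\[
\la\phi,(1/2,\,t/3,\,1/3)\ra=1/2+ay_k/3\in[0,1].
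\]
Otherwise it moves to a losing state. These two states have features $e_1,e_2$ and rewards $1,0$. This is a linear MDP, and playing $a\ne\xi_k$ costs at least $1/3$.

Fix all signs other than $\xi_k$. Flipping $\xi_k$ changes no feature available at the $k$th decision. It changes the winning probability in episode $s<k$ by $\frac23 3^{s-k}$, and these changes sum to at most $1/3$. The two laws of the agent's history are thus within total variation $1/3$, so the agent errs with probability at least $1/3$. Sum over $k$ and fix the worst signs.
\end{proof}

\section{Proofs of Theorems \ref{thm:regret} and \ref{thm:pac}}\label{app:upper}

\paragraph{Notation:} Fix $h\ge2$. Let $X_k$ be the state at step $h$ of episode $k$, and let $\nu_k=\P_{h-1}(\cdot|x_{h-1}^k,a_{h-1}^k)$ be its law given the entire past. For $k\ge2$, let $E_k$ be the complement of the set $C_h$ in force during episode $k$, and let $E_1=\emptyset$. By construction, $X_s\notin E_k$ for all $s<k$. The first two lemmas hold for any base learner.

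The measures $\P_{h-1}(\cdot|x,a)$ form a bounded subset of their span, which has dimension $r\le d$. Choose $r$ of them, $\nu^{(1)},\dots,\nu^{(r)}$, whose absolute determinant in some basis of the span is at least half the supremum. By Cramer's rule, whatever the history,
\begin{equation}\label{eq:dom}
\nu_k=\sum_{j=1}^r\alpha_{k,j}\nu^{(j)},\quad\|\alpha_k\|_\infty\le2,
\qquad\text{and so}\qquad
\nu_k\le2d\,\bar\nu,\quad\bar\nu:=\frac1r\sum_j\nu^{(j)}.
\end{equation}
These objects appear only in the analysis.

We begin by showing that the current frame was unlikely to be escaped in the past.

\begin{lemma}[Compression]\label{lem:compress}
With probability at least $1-\delta$, for all $k\le K$,
\[
\sum_{s<k}\nu_s(E_k)\le b:=3d\log(2dKm)+3d+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
A \emph{template} is a list $(s_j,i_j)_{j\le3d}$ in $([K]\times[m])^{3d}$. It determines a random frame, whose $j$th pair is $X_{s_j}$ with the $i_j$th action of its signature. Fix a template. Let $I=\{s_1,\dots,s_{3d}\}$, and let $E$ be the complement of the set of states that this frame defines. Let $\mathcal B$ be the event that, for some $k$,
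\[
X_s\notin E\ \text{ for all }s<k\text{ with }s\notin I,\qquad\text{and}\qquad\sum_{s<k,\,s\notin I}\nu_s(E)\ge b-3d.
\]

Consider a modified experiment in which $X_s$ is drawn from $\bar\nu$ for $s\in I$, and all other conditional laws are unchanged. By \eqref{eq:dom}, the true probability of any event is at most $(2d)^{3d}$ times its modified probability. In the modified experiment, the states $(X_s)_{s\in I}$ can be drawn before the interaction begins. Conditionally on them, $E$ is fixed, and each other $X_s$ still has law $\nu_s$ given the past. Lemma~\ref{lem:mart}(a) bounds the modified probability of $\mathcal B$ by $e^{-(b-3d)}$.

A union bound over templates gives total true probability at most $(2dKm)^{3d}e^{-(b-3d)}=\delta$. Each $E_k$ with $k\ge2$ comes from some template and contains no earlier $X_s$. The indices in $I$ add at most $3d$ to the sum.
\end{proof}

Low rank turns this statement about the past into a bound on the total number of escapes.

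\begin{lemma}[Few escapes]\label{lem:escapes}
With probability at least $1-\delta$, at most $N=\cO\big(d^2H\log^3(2dmT/\delta)\big)$ of the first $K$ episodes escape.
\end{lemma}

\begin{proof}
Fix $h$ and work on the event of Lemma~\ref{lem:compress}, with failure probability $\delta/(2H)$. Put $v_k=(\nu^{(j)}(E_k))_j\in[0,1]^r$, so that $\nu_s(E_k)=\la\alpha_s,v_k\ra$. For $\epsilon\in[1/K,1]$, let $J_\epsilon=\{k:\nu_k(E_k)>\epsilon\}$.

Process $J_\epsilon$ in increasing order. Place $k$ in the first bucket, possibly empty, whose current members $s$ satisfy $\sum_s\nu_s(E_k)\le\epsilon$. By Lemma~\ref{lem:compress}, at most $b/\epsilon+1$ buckets are used.

When $k$ joins a bucket, let $\Lambda=(\epsilon^2/r)I+\sum_s\alpha_s\alpha_s^\top$, summing over the earlier members. The numbers $\nu_s(E_k)$ are nonnegative, so
\[
\|v_k\|_\Lambda^2\le\epsilon^2+\Big(\sum_s\nu_s(E_k)\Big)^2\le2\epsilon^2.
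\]
Since $\la\alpha_k,v_k\ra>\epsilon$, Cauchy--Schwarz gives $\|\alpha_k\|^2_{\Lambda^{-1}}>1/2$. Each insertion thus multiplies $\det\Lambda$ by more than $3/2$. On the other hand, $\|\alpha_s\|^2\le4r$, so by the AM--GM inequality the determinant grows in total by at most $(1+4rK/\epsilon^2)^r$. Each bucket therefore has at most $\ell=3d\log(1+4dK^3)$ members. It follows that
\[
\sum_k\nu_k(E_k)\le1+\int_{1/K}^1|J_\epsilon|\,\mathrm d\epsilon\le1+\ell\,(b\log K+1).
\]
By Lemma~\ref{lem:mart}(b), the number of $k$ with $X_k\in E_k$ is at most twice this quantity plus $\log(2H/\delta)$, except with probability $\delta/(2H)$. Sum over $h\ge2$. No escape occurs at step $1$, since $x_1$ was visited in the first episode.
\end{proof}

We now specify the base learner. Its analysis is that of \cite{jin}, with the bonus of \cite{dhk}.

\begin{lemma}[Base learner]\label{lem:base}
Let $L\ge1$ and $\iota_0=\log(2DLT/\delta)$. For $L$-normalized linear MDPs of dimension $D$, there is a learner with local access and $\poly(D,T)$ operations such that, with probability at least $1-\delta$, $\mathrm{Regret}(k)\le\rho\sqrt k$ for all $k\le K$, where $\rho=\cO(D^2H^2\iota_0)$. If actions are enumerated, one can take $\rho=\cO(D^{3/2}H^2\iota_0)$.
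\end{lemma}

\begin{proof}
Let $\lambda=L^{-2}$ and $\beta=c_0DH\sqrt{\iota_0}$, for a large absolute constant $c_0$. Before each episode, set $V_{H+1}=0$. For $h=H,\dots,1$, compute from the earlier episodes
\[
\Lambda_h=\lambda I+\sum_s\psi_h^s\psi_h^{s\top},\qquad
w_h=\Lambda_h^{-1}\sum_s\psi_h^s\big[r_h^s+V_{h+1}(x_{h+1}^s)\big].
\]
Factor $\Lambda_h^{-1}=R_h^\top R_h$, and put
\[
\Gamma_h=\beta\sqrt D\,\|R_h\psi\|_\infty,\qquad U_h=\la\psi,w_h\ra+\Gamma_h.
\]
Let $V_h$ be $\max_aU_h$ clipped to $[0,H]$, and play a maximizer of $U_h$. As $U_h$ is a maximum of $2D$ linear functions, $2D$ oracle calls suffice. Note that $\beta\|\psi\|_{\Lambda_h^{-1}}\le\Gamma_h\le\beta\sqrt D\|\psi\|_{\Lambda_h^{-1}}$.

Each $V_h$ is a clipping of $\max_a(\la\psi,w\ra+\|M\psi\|_\infty)$, with $\|w\|\le2HKL^2$ and $\|M\|_F\le\beta DL$. This expression is $1$-Lipschitz in each of $w$ and $M$. At scale $\epsilon=1/(KL)$, the class of such functions therefore has sup-norm covering number $\mathcal N$ with $\log\mathcal N=\cO(D^2(\iota_0+\log c_0))$. By \cite[Lemma D.4]{jin}, with probability $1-\delta/2$, for all episodes, all $h$ and all $V$ in the class,
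\[
\Big\|\sum_s\psi_h^s\big[V(x^s_{h+1})-\P_hV(x_h^s,a_h^s)\big]\Big\|_{\Lambda_h^{-1}}^2
\le4H^2\Big[\frac D2\log\frac{K+\lambda}{\lambda}+\log\frac{2H\mathcal N}{\delta}\Big]+\frac{8K^2\epsilon^2}{\lambda}.
\]
The weight $w_h^\circ=\theta_h+\int V_{h+1}\,\mathrm d\mu_h$ satisfies $\sqrt\lambda\|w_h^\circ\|\le2H\sqrt D$. Adding this ridge bias to the noise bound gives $\|w_h-w_h^\circ\|_{\Lambda_h}\le\beta$. Hence
\[
0\le U_h-(r_h+\P_hV_{h+1})\le2\Gamma_h .
\]

Backward induction now gives $V_h\ge V_h^\star$. At the played pair, $V_h-(r_h+\P_hV_{h+1})$ is at most $\min\{H,2\Gamma_h\}\le2\beta\sqrt D\min\{1,\|\psi\|_{\Lambda_h^{-1}}\}$. So $\mathrm{Regret}(k)$ is at most the sum of these terms, plus $kH$ martingale differences bounded by $2H$. By Azuma's inequality and a union bound over $k$, the latter contribute $\cO(H\sqrt{kH\iota_0})$ with probability $1-\delta/2$.

For each $h$, the elliptical potential lemma \cite{aps} bounds the sum over episodes of $\min\{1,\|\psi\|^2_{\Lambda_h^{-1}}\}$ by $2D\log(1+KL^2)$. Cauchy--Schwarz gives the first claim. For the second, repeat the argument with $\Gamma_h=\beta\|R_h\psi\|_2$.
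\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Use signatures with $(m,L)=(d,2d)$, and run each copy of the base learner with $\delta=p/(3K)$. Conditionally on the past, each copy faces a fixed $L$-normalized linear MDP, by Lemma~\ref{lem:surrogate}. With probability $1-p/3$, every copy $j$ therefore has surrogate regret at most $\rho\sqrt{K_j}$, where $K_j$ is the number of episodes it plays.

Let $N'$ be the number of escapes. With probability $1-p/3$, Lemma~\ref{lem:escapes} gives $N'\le N=\cO(d^2H\iota^3)$. With probability $1-p/3$, Lemma~\ref{lem:mart}(c) gives $\sum_kq(\pi_k)\le2N'+2\log(3/p)$. There are at most $N'+1$ copies, so Lemma~\ref{lem:surrogate} and Cauchy--Schwarz yield
\[
\mathrm{Regret}(K)\le H+\rho\sqrt{(N+1)K}+2HN'+2H\log(3/p).
\]
Since $N'\le\sqrt{NK}$, the two values of $\rho$ give the two bounds. The operation counts follow from Lemmas~\ref{lem:base} and~\ref{lem:spanner}.
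\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
We use the computationally efficient version of the algorithm \textsc{Force} \cite{force}. Consider a normalized linear MDP of dimension $D$ with known rewards and a fixed initial state. Over $n$ episodes, \textsc{Force} runs in time polynomial in $D,H,A,n$. With probability $1-\delta$, its regret is at most $G(\sqrt{V_1^\star n}+1)$, where $1\le G=\poly(D,H,\log(n/\delta))$.

Run Algorithm~\ref{alg} with $(m,L)=(A,1)$, so that the surrogates are normalized. Use \textsc{Force} as the base learner, with $\delta=p/(4K)$ and with the following linear reward: $1$ at $\dagger$ in step $H$, and $0$ elsewhere. The value of a policy is then its escape probability. Return the current frames once some copy completes $n$ episodes without escaping, or after $K$ episodes in total.

With $N$ from Lemma~\ref{lem:escapes} at failure probability $p/2$, choose $n$ and $K$ so that
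\[
\eta n\ge16G^2+2\log(4K/p),\qquad K\ge1+(N+1)n.
\]
Both $G$ and $N$ are polylogarithmic in $K$, so there is a solution of the size claimed. With probability $1-p/2$, some copy completes its $n$ episodes.

Consider a copy whose frames have $q^\star=\sup_\pi q(\pi)>\eta$, and imagine running it for all $n$ episodes. With probability $1-\delta$, its regret is at most $q^\star n/2$. Its escape probabilities then sum to at least $\eta n/2\ge\log(1/\delta)$. By Lemma~\ref{lem:mart}(a), this copy avoids escaping with probability at most $2\delta$. A union bound over at most $K$ copies finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Notation:} Let $n$ be a multiple of $5$, let $d=n+1$, and fix $u\in\{\pm1\}^n$. Put
\[
\Sigma=\{\sigma\in\{\pm1\}^n:|\la\sigma,u\ra|\le n/5\}.
\]
For $g\in\R^n$, let $y_i=u_ig_i$. Write $\bar y$ for the mean of these numbers, and $y_{[1]}\ge\dots\ge y_{[n]}$ for their decreasing rearrangement. With $t_+=\max\{t,0\}$, define
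\[
F_0(g)=\frac1n\max_{\sigma\in\Sigma}\la\sigma,g\ra,\qquad
F_1(g)=\frac2n\sum_{i>3n/5}(y_{[i]})_+,\qquad
F_2(g)=\frac2n\sum_{i>3n/5}(\bar y-y_{[i]}).
\]
The \emph{actions} are the $2^nn!$ open cones cut out by the hyperplanes $g_i=0$ and $g_i=\pm g_j$. An action $a$ is specified by a sign vector $\sigma_a$ and an ordering of $|g_1|,\dots,|g_n|$. The action set does not depend on $u$.

We first record the properties of these functions.

\begin{lemma}\label{lem:F}
The functions $F_0$, $F_0+F_1$, $F_2$ and $F_1+F_2$ are convex. Each $F_i$ is linear on each cone $a$, and its gradient $\nabla F_i(a)$ there satisfies:
\begin{enumerate}
\item[(a)] $|\la\nabla F_0(a),u\ra|\le1/5$, $\ 0\le\la\nabla F_1(a),u\ra\le4/5$, and $\la\nabla F_2(a),u\ra=0$.
\item[(b)] If $\sigma_a=u$, then $\la\nabla F_0(a),u\ra=1/5$ and $\la\nabla F_1(a),u\ra=4/5$.
\item[(c)] If $\sigma_a\in\Sigma$, then $\nabla F_0(a)=\sigma_a/n$ and $\nabla F_1(a)=0$.
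\end{enumerate}
\end{lemma}

\begin{proof}
If $S=\{i:\sigma_i=u_i\}$, then $\la\sigma,g\ra=2\sum_{i\in S}y_i-n\bar y$, and $\sigma\in\Sigma$ means $2n/5\le|S|\le3n/5$. Hence
\[
F_0(g)=\frac2n\Big[\sum_{i\le2n/5}y_{[i]}+\sum_{2n/5<i\le3n/5}(y_{[i]})_+\Big]-\bar y.
\]
Adding $F_1$ removes the upper limit on $|S|$, so $F_0+F_1=\frac1n\max\{\la\sigma,g\ra:\la\sigma,u\ra\ge-n/5\}$. Using $t_+-t=(-t)_+$, we also have
\[
F_2=\frac2n\max_{|S|=2n/5}\sum_{i\in S}(\bar y-y_i),\qquad
F_1+F_2=\frac2n\max_{|S|=2n/5}\sum_{i\in S}\big(\bar y+(-y_i)_+\big).
\]
All four functions are maxima of convex functions.

On a cone, the signs and the order of the $y_i$ are constant, which gives linearity. Moving $g$ in the direction $u$ raises every $y_i$ at unit rate, and differentiating gives (a) and (b). If $\sigma_a\in\Sigma$, then $\sigma_a$ attains the maximum defining $F_0$ on the cone. Moreover, at most $3n/5$ of the $y_i$ are positive there, so $F_1=0$. This gives (c).
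\end{proof}

\paragraph{The MDP $M_u$.} Let $\cS_1=\{x_1\}$. For $h\le H-2$, let $\cS_{h+1}$ consist of all triples $(x,a,\xi)$ with $x\in\cS_h$, $a\in\cA$ and a \emph{label} $\xi\in\{0\}\cup\{\pm1\}^n$. Let $\cS_H=\{\mathrm{win},\mathrm{lose}\}$. These sets do not depend on $u$.

Put $s_h=2^{-h}$. Each $x\in\cS_h$ with $h<H$ has two numbers $\tau(x)$ and $\gamma(x)$, which are not shown to the agent. They define
\[
f_x=s_hF_0+\tau(x)F_1+\gamma(x)F_2,\qquad\phi(x,a)=\big(1,\nabla f_x(a)\big),
\]
and the following linear function of $\phi(x,a)$:
\[
\tau'(x,a)=\tfrac14s_h+\tfrac54\la\nabla f_x(a),u\ra.
\]
We start from $\tau(x_1)=\gamma(x_1)=0$. For $x'=(x,a,\xi)\in\cS_{h+1}$, write $e=(\tau'(x,a)-s_{h+1})_+$ and set
\[
\tau(x')=\tau'(x,a),\qquad\gamma(x')=e+2^H(1-e)\,\mathbf 1\{\xi=u\}.
\]

For $h\le H-2$, the pair $(x,a)$ leads to $(x,a,u)$ with probability $2^{-H}$, and to $(x,a,0)$ otherwise. At step $H-1$, it leads to win with probability $\tau'(x,a)$, and to lose otherwise. Finally, $\phi(\mathrm{win},a)=(1,e_1)$ and $\phi(\mathrm{lose},a)=(1,0)$. The reward is $1$ at win and $0$ elsewhere.

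\begin{lemma}\label{lem:complete}
The MDP $M_u$ is well defined, satisfies Assumption~\ref{as:bc}, and has $V_1^\star(x_1)\ge1/4$. For $w=(w_0,g)$, any cone whose closure contains $g$ is a greedy action at every state. If $n\ge200$, then $\kappa=\cO(n4^H)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:F}(a,b),
\[
0\le\tau'(x,a)\le\tau(x)+s_{h+1},
\]
with equality on the right when $\sigma_a=u$. So $\tau$ and $\tau'$ always lie in $[0,1/2]$, and the last transition is valid. Always playing a cone with $\sigma_a=u$ wins with probability $s_2+\dots+s_H\ge1/4$.

Fix $x\in\cS_h$ with $h<H$, and put $t=\min\{\tau(x),s_h\}$ and $e=(\tau(x)-s_h)_+$. By construction $\gamma(x)\ge e$, so
\[
f_x=(s_h-t)F_0+t(F_0+F_1)+e(F_1+F_2)+(\gamma(x)-e)F_2
\]
is convex. As $f_x$ is linear on each cone, convexity gives $f_x(g)\ge\la\nabla f_x(a),g\ra$, with equality on the closure of $a$. This proves the claim about greedy actions, and shows that $V_w(x)=w_0+f_x(g)$.

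For $h\le H-2$, the mean of $\gamma$ at the next state is exactly $1$. Therefore
\[
\P_hV_w(x,a)=w_0+s_{h+1}F_0(g)+F_2(g)+\tau'(x,a)F_1(g),
\]
which is linear in $\phi(x,a)$. At step $H-1$, every backup is affine in $\tau'(x,a)$, and hence linear. The rewards are linear as well, so Assumption~\ref{as:bc} holds.

It remains to bound $\kappa$. The entries of each $\nabla F_i(a)$ are at most $2/n$ in absolute value, so $\|\phi\|=\cO(2^H)$. At each step $h<H$, a state reached with zero labels and actions with signs in $\Sigma$ has the features $(1,s_h\sigma/n)$ for all $\sigma\in\Sigma$; see Lemma~\ref{lem:typical} below. As $\Sigma=-\Sigma$, a linear function bounded by $1$ has $|w_0|\le1$ and $|\la\sigma,g\ra|\le n2^H$ on $\Sigma$.

For uniform $\sigma$, we have $\E\la\sigma,g\ra^4\le3\|g\|^4$, and Hoeffding's inequality gives $\Pr(\sigma\notin\Sigma)\le2\exp(-n/50)$. By Cauchy--Schwarz,
\[
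\|g\|^2=\E\la\sigma,g\ra^2\le(n2^H)^2+\sqrt{6\exp(-n/50)}\,\|g\|^2,
\]
so $\|g\|\le2n2^H$. At step $H$, weights of norm at most $3$ suffice.
\end{proof}

Next we show that almost all queries reveal nothing. A query $(x,a)$ at a step $h<H$ contains at most $2H$ sign vectors: those of $a$ and of the actions listed in $x$, and the nonzero labels in $x$. Call the query \emph{typical} if all of them lie in $\Sigma$. Its \emph{null answer} is the feature $(1,s_h\sigma_a/n)$, the reward $0$, and the next state $(x,a,0)$, or lose if $h=H-1$. Queries at step $H$ count as typical, and their null answer is the true one. Null answers do not depend on $u$.

\begin{lemma}\label{lem:typical}
A typical query receives its null answer with probability at least $1-2^{-H}$.
\end{lemma}

\begin{proof}
If $\sigma_a\in\Sigma$, Lemma~\ref{lem:F}(a,c) gives $\tau'(x,a)\le s_{h+1}$ at every $x\in\cS_h$. For a typical query, apply this to the last action listed in $x$, if any, to get $\tau(x)\le s_h$. The last label is not $u$, since $u\notin\Sigma$. Hence $\gamma(x)=0$, and Lemma~\ref{lem:F}(c) shows that the feature is the null one. The next state differs from the null one with probability $2^{-H}$ if $h\le H-2$, and with probability $\tau'(x,a)\le s_H=2^{-H}$ if $h=H-1$.
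\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm and then execute its output policy once, using at most $Q$ queries in total. If the algorithm has the stated guarantee, this last episode wins with probability at least $\frac23\cdot\frac18=\frac1{12}$.

The \emph{null run} is the same process with every query given its null answer. Its last episode never wins. By Lemma~\ref{lem:complete}, the argmax oracle can be taken independent of $u$. By Lemma~\ref{lem:typical}, the two runs can be coupled to agree until the first atypical query, except with probability $Q2^{-H}$. Thus, for every $u$,
\begin{equation}\label{eq:null}
\Pr(\text{the null run makes an atypical query})\ge\tfrac1{12}-Q2^{-H}.
\end{equation}

(i) Take $n=50H$ and draw $u$ uniformly. The null run is independent of $u$. By Hoeffding's inequality and a union bound, the left side of \eqref{eq:null} has mean at most $Q\cdot2H\cdot2\exp(-H)\le5Q2^{-H}$. Hence $Q\ge2^H/72$.

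(ii) We use two known results. By \cite{vv}, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one. By \cite{gs}, there is a binary code of polynomial length, encodable in polynomial time, such that all messages whose codewords agree with a given word on at least $3/5$ of the positions can be listed in polynomial time. Repeating the codeword five times makes the length $n$ a multiple of $5$. List decoding is preserved, because one of the five blocks has at least the average agreement.

Given a formula with a unique satisfying assignment, let $u$ be the codeword of that assignment, and let $H=n$. For any sign vector $\sigma$, we list decode $\sigma$ and $-\sigma$ and test the results against the formula. This finds the assignment whenever $\sigma\notin\Sigma$.

We can now compute $\phi$ from the formula alone. Given $(x,a)$, apply this procedure to all of its sign vectors. If it finds the assignment, evaluate $\phi(x,a)$ from the definition, which involves only sorting and rational numbers of polynomial length. Otherwise the pair is typical, and we return the null feature. This yields a polynomial-size circuit that is correct on every state and action.

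Give this circuit to the supposed algorithm, and carry out the null run for the promised polynomial time. Apply the decoding procedure to every query. Here $Q2^{-H}=o(1)$, so by \eqref{eq:null} some query is atypical with probability at least $1/12-o(1)$. That query yields the assignment.
\end{proof}

\section{Auxiliary Lemmas}

\subsection{Spanners}

Both constructions below are known \cite{ak,bmv}. What matters here is that their cost does not depend on conditioning.

\begin{lemma}\label{lem:spanner}
Let $W\subset\R^d$ be finite and nonempty.
\begin{enumerate}
\item[(a)] With $\poly(d)$ operations and calls to an argmax oracle for $W$, one can list $d$ elements of $W$ such that every element is a combination of them with coefficients in $[-2,2]$.
\item[(b)] With $\poly(d,|W|)$ operations, one can list $3d$ elements of $W$ such that every element is a combination of them with a coefficient vector of Euclidean norm at most $1$.
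\end{enumerate}
Repetitions are allowed in both lists.
\end{lemma}

\begin{proof}
The case $W=\{0\}$ is trivial.

(a) First find the span of $W$. To do so, repeatedly query both signs of each vector in a basis of the orthogonal complement of the elements found so far. Inside the span, apply the algorithm of \cite{ak}. It computes a $2$-approximate barycentric spanner of a compact spanning set with $\cO(d^2\log(2d))$ oracle calls and $\poly(d)$ arithmetic operations.

(b) Work in the span of $W$, of dimension $r$. Choose $r$ elements greedily, each as far as possible from the span of its predecessors. Let $\delta_1,\dots,\delta_r$ be these distances. In the resulting Gram--Schmidt basis, every $v\in W$ has $|v_i|\le\delta_i$.

For a list of $3d$ elements, let $\Lambda=\sum_jv_jv_j^\top$. Hadamard's inequality gives $\det\Lambda\le(3d)^r\prod_i\delta_i^2$. Start from any list containing the greedy elements, so that $\det\Lambda\ge\prod_i\delta_i^2$.

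While some $v\in W$ has $v^\top\Lambda^{-1}v>1$, append it. This more than doubles the determinant. The $3d+1$ leverage scores of the new list sum to $r$, so one of them is below $1/3$. Deleting that element keeps more than $2/3$ of the determinant. Each exchange thus gains a factor of $4/3$, and the process stops after $\cO(d\log(3d))$ exchanges.

At the end, the coefficients $c_j=v_j^\top\Lambda^{-1}v$ satisfy $\sum_jc_jv_j=v$ and $\|c\|^2=v^\top\Lambda^{-1}v\le1$.
\end{proof}

\subsection{Inequalities for adapted events}

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_K\in\{0,1\}$ be adapted to a filtration, with conditional means $q_k$ given the past. For $t>0$, each of the following events has probability at most $\exp(-t)$:
\begin{enumerate}
\item[(a)] for some $k$, $Y_1=\dots=Y_k=0$ and $\sum_{s\le k}q_s\ge t$;
\item[(b)] $\sum_kY_k\ge2\sum_kq_k+t$;
\item[(c)] $\sum_kq_k\ge2\sum_kY_k+2t$.
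\end{enumerate}
\end{lemma}

\begin{proof}
By $1+x\le\exp(x)$, each of $(1-Y_k)\exp(q_k)$, $\exp(Y_k-2q_k)$ and $\exp(q_k/2-Y_k)$ has conditional mean at most $1$. Their running products are nonnegative supermartingales starting at $1$. Apply Ville's maximal inequality.
\end{proof}

\end{document}
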